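\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\MB}{\mathbb{MB}}
\newcommand{\CB}{\mathbb{CB}}
\newcommand{\HC}{\mathbb{HC}}
\newcommand{\Att}{\mathtt{Att}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inv}{inv}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\title{A Short Proof of Convergence and Invertibility for Weighted\\ $(L^p,\lambda,\mu)$-Based Gradual Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A weighted gradual semantics turns the initial weights of the arguments in an attack graph into acceptability degrees, usually by iterating an update rule. Libman, Oren and Yun proved that every $(L^p,\lambda,\mu,A)$-based scoring scheme is given by a convergent iteration and solves four inverse-type problems. The weights are recovered from the degrees by a formula, they are unique, every vector of scores has a realisable positive multiple, and the realisable vectors are star-shaped about the origin. When $\lambda$ and $\mu$ are constant, the scheme is also a homeomorphism onto its image.

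We give a self-contained proof of this theorem, including the general fixed point theorem behind it, in about a page. Convergence comes from a single induction which compares all pairs of orbits at once, and which also yields an explicit error bound. The four problems are then read off from one equivalence and one inequality for the inverse function.
\end{abstract}

\noindent\textbf{Keywords:} Argumentation $\cdot$ Gradual semantics $\cdot$ Inverse problems $\cdot$ Fixed points

\section{Introduction}

Dung's abstract argumentation \cite{dung} models a debate as a directed graph whose vertices are arguments and whose edges are attacks. A \emph{weighted gradual semantics} takes such a graph, together with an initial weight for each argument, and returns numerical \emph{acceptability degrees}. The standard examples are the weighted max-based, card-based and h-categorizer semantics \cite{adv}. The \emph{inverse problem}, raised by Oren et al.\ \cite{oyvb}, goes in the other direction and asks for weights that produce a prescribed outcome.

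Libman, Oren and Yun \cite{loy} placed the three examples in a single family, built from $(L^p,\lambda,\mu,A)$-based scoring schemes. Their main theorem \cite[Theorem 5.3]{loy} solves four inverse-type problems for the whole family. Its proof has two parts. The first is a fixed point theorem \cite[Theorems 3.20 and 3.21]{loy}, without which the schemes are not defined. There the orbit of $0$ is split into even and odd subsequences, whose limits are identified through a sequence of extremal ratios. Nested order intervals and a sandwich argument then give the fixed point and the convergence of the other orbits. The second part factorises the scheme on each of the $2^n$ possible supports, glues the resulting inverses, and uses a homeomorphism criterion for locally compact spaces.

The proof given here needs none of these constructions. Our contributions are as follows.
\begin{itemize}
\item We prove the fixed point theorem, under its original hypotheses, from the inequality
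\[
(1-q^k)\,T^k(x)\preceq T^k(y)\qquad\text{for all } x,y\in[0,1]^n,
\]
where $T$ is the update rule and $q<1$ is explicit. Because it is stated for all pairs $x,y$, its induction step takes one line. It also bounds the error after $k$ steps by $q^k$.
\item We prove the main theorem (Theorem \ref{th:main}) from two facts about the scheme $\sigma$ and an explicit function $\inv$. The equations $\sigma(w)=x$ and $w=\inv(x)$ are equivalent, and $0\preceq\inv(tx)\preceq t\inv(x)$ for $0\le t\le1$.
\item We recover in the same way the sufficient conditions of \cite[Theorems 4.3, 4.4 and 4.6]{loy} for more general schemes.
\end{itemize}

The theorems are due to the authors cited, and what we offer is a shorter route to them. The closest work besides \cite{loy} is its precursor by Oren et al.\ \cite{analytical}, which has the same fixed point theorem with the same proof, adapted from Pu et al.\ \cite{pu}. We keep from these papers the idea of improving a comparison factor $t$ to $t+\alpha(1-t)$, and the computation in the proof of Theorem \ref{th:base}. The formula for the inverse, and the compactness argument that we use for continuity, appear in \cite[Theorem 3.5]{analytical} for continuous aggregation functions that do not depend on the weights. There is also a journal version \cite{loyjair} of \cite{loy}, of which we have consulted only the abstract. Our numbering and comparisons refer to the arXiv version.

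Two further ingredients are classical. Comparing vectors by scalar multiples underlies Thompson's metric \cite{thompson}, the theory of decreasing operators on cones \cite{guo}, and convergence results in power control \cite{sung,fjc}. Our induction is a contraction estimate of this kind. Unlike an application of Banach's theorem in Thompson's metric, it needs no logarithmic estimate, no completeness argument and no separate treatment of zero coordinates. To produce the fixed point we apply the Knaster--Tarski argument \cite{tarski} to the square of an order reversing map, a device familiar from Van Gelder's alternating fixpoint \cite{vangelder}. Contraction arguments in the maximum norm have also been used for gradual semantics by Potyka \cite{potyka} and Alfano et al.\ \cite{alfano}. They require the in-degrees to be small relative to certain Lipschitz constants, so they do not give the present theorem.

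Section \ref{sec:background} recalls the three standard semantics. Section \ref{sec:schemes} sets out scoring schemes, the four problems and the fixed point theorem. Section \ref{sec:solving} gives a criterion for solving the problems, and Section \ref{sec:lp} applies it to obtain the main theorem. Section \ref{sec:other} treats more general schemes, and Section \ref{sec:conclusion} concludes. All the theorems are proved in Appendix \ref{sec:proofs}.

\section{Background}\label{sec:background}

\begin{definition}[WAF]
A \textbf{weighted argumentation framework} consists of a set of arguments $\mathcal A=\{1,\dots,n\}$, an attack relation $\mathcal D\subseteq\mathcal A\times\mathcal A$, and a vector of weights $w\in[0,1]^n$. We write $\Att(i)=\{j:(j,i)\in\mathcal D\}$. The \textbf{adjacency matrix} $A$ has $a_{i,j}=1$ for $j\in\Att(i)$, and all its other entries are $0$.
\end{definition}

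\begin{example}\label{ex:three}
The \textbf{weighted h-categorizer}, \textbf{max-based} and \textbf{card-based} semantics \cite{adv} define the acceptability degrees as the limit of the iterates, started at $w$, of the respective maps
\begin{gather*}
T_{\HC}(x)_i=\frac{w_i}{1+\sum_{j\in\Att(i)}x_j},\qquad
T_{\MB}(x)_i=\frac{w_i}{1+\max_{j\in\Att(i)}x_j},\\
T_{\CB}(x)_i=\frac{w_i}{1+|\Att^*(i)|+\frac{1}{|\Att^*(i)|}\sum_{j\in\Att^*(i)}x_j}.
\end{gather*}
Here $\Att^*(i)$ consists of the attackers of $i$ with positive weight. Empty sums, maxima and averages are $0$.
\end{example}

\section{Weighted Gradual Semantics as Scoring Schemes}\label{sec:schemes}

Once the graph is fixed, a semantics is just a map from weights to degrees. We recall the language which \cite{loy} introduces for such maps.

\subsection{Scoring schemes}

The spaces of scores $X$, of weights $W$ and of vertices $K$ are three copies of $[0,1]^n$. For $x,y\in\RR^n$ we write $x\preceq y$ if $x_i\le y_i$ for every $i$. The coordinatewise product is $x\wedge y=(x_1y_1,\dots,x_ny_n)$, and the support of $x$ is $\supp(x)=\{i:x_i\ne0\}$.

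A function $g$ \textbf{preserves supports} if $\supp(g(x))=\supp(x)$ for all $x$ in its domain. It is \textbf{support-determined} if $g(x)$ depends only on $\supp(x)$. The latter property is called ``independent of supports'' in \cite{loy}.

\begin{definition}
A \textbf{scoring scheme} is any map $\sigma\colon W\to X$. Its image $D_\sigma=\sigma(W)$ is its \textbf{acceptability degree space}.
\end{definition}

\subsection{The inverse problems}

Let $\sigma$ be a scoring scheme. We say that $\sigma$ \emph{solves} one of the following problems if the answer to it is positive.

\begin{problem}[Inverse]
Is there an explicit function $\inv\colon X\to\RR^n$ such that $D_\sigma=\{x\in X:\inv(x)\in W\}$ and $\sigma(\inv(x))=x$ for every $x\in D_\sigma$?
\end{problem}

\begin{problem}[Reflection]
Is $\sigma$ injective? The \textbf{topological reflection problem} asks for more, namely that $\sigma\colon W\to D_\sigma$ be a homeomorphism.
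\end{problem}

\begin{problem}[Projective preference ordering]
Does every $y\in X$ have a multiple $ty\in D_\sigma$ with $t>0$?
\end{problem}

\begin{problem}[Radiality]
Is $tx\in D_\sigma$ whenever $x\in D_\sigma$ and $0\le t\le1$?
\end{problem}

\subsection{Based scoring schemes}

The schemes of interest arise as fixed points. A map $T\colon X\to X$ is \textbf{order reversing} if $x\preceq y$ implies $T(y)\preceq T(x)$, and $T^k$ denotes its $k$-th iterate. The next result is \cite[Theorem 3.20]{loy} with an error bound added. It does not assume that $T$ is continuous.

\begin{theorem}\label{th:fixed}
Let $T\colon X\to X$ be order reversing, and suppose that for some $0<\alpha\le1$
\begin{equation}\label{eq:hyp}
T(tx)\preceq\frac{T(x)}{t+\alpha(1-t)}\qquad(x\in X,\ 0\le t\le1).
\end{equation}
Then $T$ has exactly one fixed point $u$, and $\|T^k(x)-u\|_\infty\le(1-\alpha)^k$ for all $x\in X$ and $k\ge1$. In particular, every orbit converges to $u$.
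\end{theorem}

\begin{definition}
A \textbf{scoring base} $(c,f)$ consists of a vector $c\in K$ and a bounded function $f\colon X\to[0,\infty)^n$ which is \textbf{increasing} ($x\preceq y$ implies $f(x)\preceq f(y)$) and \textbf{homogeneous} ($f(tx)=tf(x)$ for $0\le t\le1$). Its update rule $T_{(c,f)}\colon X\to X$ is
\[
T_{(c,f)}(x)_i=\frac{c_i}{1+f(x)_i}.
\]
\end{definition}

These update rules satisfy the hypotheses of Theorem \ref{th:fixed}, which gives \cite[Theorem 3.21]{loy}.

\begin{theorem}\label{th:base}
Let $(c,f)$ be a scoring base with $f(x)_i\le M$ for all $x$ and $i$. Then $T_{(c,f)}$ has exactly one fixed point $u$, and
\[
\|T_{(c,f)}^k(x)-u\|_\infty\le\Big(\frac{M}{1+M}\Big)^k\qquad(x\in X,\ k\ge1).
\]
\end{theorem}

\begin{definition}
A \textbf{weighted scoring base} $(\kappa,\varphi)$ assigns a scoring base $(\kappa(w),\varphi(w))$ to each $w\in W$. The \textbf{based scoring scheme} $\sigma_{(\kappa,\varphi)}$ sends $w$ to the fixed point of $T_{(\kappa(w),\varphi(w))}$.
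\end{definition}

\section{Solving Inverse Problems}\label{sec:solving}

All four problems become easy once the equation $\sigma(w)=x$ has been solved for $w$.

\begin{theorem}\label{th:criterion}
Let $\sigma$ be a scoring scheme, and let $\inv\colon X\to\RR^n$ satisfy
\begin{equation}\label{eq:graph}
\sigma(w)=x\iff w=\inv(x)\qquad(w\in W,\ x\in X).
\end{equation}
\begin{enumerate}[label=(\roman*)]
\item The scheme $\sigma$ solves the reflection problem, and $\inv$ solves the inverse problem for $\sigma$.
\item If $\inv$ is continuous, then $\sigma$ solves the topological reflection problem.
\item If $0\preceq\inv(tx)\preceq t\inv(x)$ for all $x\in X$ and $0\le t\le1$, then $\sigma$ solves the projective preference ordering and radiality problems.
\end{enumerate}
\end{theorem}

\section{$(L^p,\lambda,\mu,A)$-based Scoring Schemes}\label{sec:lp}

The data for this section are:
\begin{itemize}
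\item an exponent $1\le p\le\infty$;
\item a non-negative $n\times n$ matrix $A$, with rows $a_{i,*}$;
\item a support-determined function $\mu\colon\RR^n\to(0,1]^n$;
\item a support-determined function $\lambda$ which assigns to each $v\in\RR^n$ an arbitrary map $\lambda(v)\colon[0,\infty)^n\to[0,\infty)^n$.
\end{itemize}
For $w\in W$ and $x\in X$, put
\begin{equation}\label{eq:lp}
\kappa(w)_i=\mu(w)_i\,w_i,\qquad \varphi(w)(x)_i=\|\lambda(w)(a_{i,*})\wedge x\|_p .
\end{equation}
We can now state the main theorem, which is \cite[Proposition 5.1 and Theorem 5.3]{loy}.

\begin{theorem}\label{th:main}
The pair \eqref{eq:lp} is a weighted scoring base. Its scheme $\sigma=\sigma_{(L^p,\lambda,\mu,A)}$, called the \textbf{$(L^p,\lambda,\mu,A)$-based scoring scheme}, solves the inverse, reflection, projective preference ordering and radiality problems, with
\[
\inv(x)_i=\frac{x_i\big(1+\|\lambda(x)(a_{i,*})\wedge x\|_p\big)}{\mu(x)_i}.
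\]
If $\lambda$ and $\mu$ are constant, then $\sigma$ also solves the topological reflection problem.
\end{theorem}

Increasing $p$ can only decrease $\inv(x)$, which stays non-negative. Hence $D_\sigma=\inv^{-1}(W)$ can only grow with $p$, and this is \cite[Theorem 5.4]{loy}.

\begin{example}[Example \ref{ex:three} cont.]
Let $A$ be an adjacency matrix. Taking $\mu(v)=(1,\dots,1)$ and $\lambda(v)=\mathrm{id}$ gives $T_{\HC}$ for $p=1$ and $T_{\MB}$ for $p=\infty$. For $T_{\CB}$, let $s(v)\in\{0,1\}^n$ be the indicator vector of $\supp(v)$, put $\theta(v,a)=\|a\wedge s(v)\|_1$, and take $p=1$ with
\[
\mu(v)_i=\frac1{1+\theta(v,a_{i,*})},\qquad
\lambda(v)(a)=\frac{a\wedge s(v)}{\theta(v,a)\,(1+\theta(v,a))},
\]
where $\lambda(v)(a)=0$ if $\theta(v,a)=0$. Since $\theta(w,a_{i,*})=|\Att^*(i)|$, multiplying the numerator and denominator of the update rule by $1+|\Att^*(i)|$ gives $T_{\CB}$.

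Theorem \ref{th:main} therefore covers all three semantics, which is \cite[Theorem 5.7]{loy}. Let $d$ be the largest number of attackers of an argument. Theorem \ref{th:base} applies to $T_{\HC}$, $T_{\MB}$ and $T_{\CB}$ with $M=d$, $1$ and $\frac12$ respectively. The errors after $k$ steps are thus at most $(\frac d{d+1})^k$, $2^{-k}$ and $3^{-k}$.
\end{example}

\begin{example}
The constancy assumption in Theorem \ref{th:main} cannot simply be dropped. Take two arguments and a single attack, from $1$ to $2$. The card-based semantics sends the weights $(\varepsilon,1)$ to $(\varepsilon,\frac1{2+\varepsilon})$ for $0<\varepsilon\le1$, but sends $(0,1)$ to $(0,1)$. It is therefore not continuous.
\end{example}

\section{Other Based Scoring Schemes}\label{sec:other}

In \cite{loy} the main theorem is deduced from three results on general weighted scoring bases \cite[Theorems 4.3, 4.4 and 4.6]{loy}. Our proof does not pass through them, but the same reasoning proves them too.

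\begin{theorem}\label{th:general}
Let $(\kappa,\varphi)$ be a weighted scoring base in which $\kappa$ preserves supports and $\varphi$ is support-determined. Write $\sigma=\sigma_{(\kappa,\varphi)}$, and define $G\colon X\to\RR^n$ by $G(x)_i=x_i(1+\varphi(x)(x)_i)$.
\begin{enumerate}[label=(\roman*)]
\item If $\kappa$ extends to a bijection $\tilde\kappa$ of $\RR^n$, then $\sigma$ solves the inverse and reflection problems, with $\inv=\tilde\kappa^{-1}\circ G$. If moreover $\tilde\kappa$ is a homeomorphism and $\varphi$ is constant, its value being a continuous function, then $\sigma$ solves the topological reflection problem.
\item If $\kappa(W)$ contains a neighbourhood of $0$ in $K$, then $\sigma$ solves the projective preference ordering problem.
\item If $\kappa(W)$ contains, along with each of its points $c$, every $c'\in K$ with $c'\preceq c$ and $\supp(c')=\supp(c)$, then $\sigma$ solves the radiality problem.
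\end{enumerate}
\end{theorem}

\section{Conclusions}\label{sec:conclusion}

We have reproved the main theorem of \cite{loy}, and the fixed point theorem on which it depends, under the original hypotheses. Two observations account for the saving. First, an order reversing map swaps the two sides of an inequality, but a statement about all pairs of points is unaffected by the swap. There is therefore no need to follow even and odd subsequences. Second, the fixed point equation forces the weights and the degrees to have the same support, so there is no need to treat the supports one at a time. As a by-product, the max-based and card-based iterations have error bounds that do not depend on the graph.

\appendix

\section{Proofs}\label{sec:proofs}

The proofs follow the order of the statements. The first four together form the complete proof of the main theorem. They use no result from the references.

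\begin{proof}[\textbf{Proof of Theorem \ref{th:fixed}}]
Put $q=1-\alpha\in[0,1)$, with $q^0=1$. We show by induction on $k\ge0$ that
\begin{equation}\label{eq:pairs}
(1-q^k)\,T^k(x)\preceq T^k(y)\qquad\text{for all }x,y\in X.
\end{equation}
For $k=0$ this says $0\preceq y$. Assume it for $k$ and put $t=1-q^k$, so that $t+\alpha(1-t)=1-q^{k+1}$. With $x$ and $y$ exchanged, \eqref{eq:pairs} reads $t\,T^k(y)\preceq T^k(x)$. Order reversal and \eqref{eq:hyp} give
\[
T^{k+1}(x)\preceq T\big(t\,T^k(y)\big)\preceq\frac{T^{k+1}(y)}{1-q^{k+1}},
\]
which is \eqref{eq:pairs} for $k+1$. Thus $T^k(x)_i-T^k(y)_i\le q^k\,T^k(x)_i\le q^k$, and by symmetry
\begin{equation}\label{eq:diam}
\|T^k(x)-T^k(y)\|_\infty\le q^k\qquad\text{for all }x,y\in X.
\end{equation}

The map $T^2$ preserves order, so the Knaster--Tarski argument gives it a fixed point. Explicitly, let $u\in X$ be the coordinatewise supremum of the set $S=\{x\in X:x\preceq T^2(x)\}$, which contains $0$. Every $x\in S$ satisfies $x\preceq T^2(x)\preceq T^2(u)$, so $u\preceq T^2(u)$. Applying $T^2$ shows that $T^2(u)\in S$, and hence $T^2(u)=u$.

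Now $T^2$ fixes both $u$ and $T(u)$, so \eqref{eq:diam} gives $\|u-T(u)\|_\infty\le q^{2k}$ for every $k$. Hence $T(u)=u$. Taking $y=u$ in \eqref{eq:diam} gives the error bound, and this bound forces every fixed point of $T$ to equal $u$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:base}}]
The map $T_{(c,f)}$ is order reversing because $f$ is increasing. Put $\alpha=1/(1+M)$, so that $\alpha(1+f(x)_i)\le1$. For $0\le t\le1$, homogeneity gives
\[
1+f(tx)_i=t\,(1+f(x)_i)+(1-t)\ \ge\ \big(t+\alpha(1-t)\big)(1+f(x)_i).
\]
This implies \eqref{eq:hyp}, so Theorem \ref{th:fixed} applies with $1-\alpha=M/(1+M)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:criterion}}]
(i) Condition \eqref{eq:graph} says that $D_\sigma=\inv^{-1}(W)$, and that $\sigma\colon W\to D_\sigma$ and $\inv\colon D_\sigma\to W$ are mutually inverse.

(ii) The set $D_\sigma=\inv^{-1}(W)$ is closed in $X$, hence compact. So $\inv\colon D_\sigma\to W$ is a continuous bijection of compact metric spaces, and is therefore a homeomorphism.

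(iii) If $0\le t\le1$ and $t\inv(x)\in W$, then the assumed inequality gives $\inv(tx)\in W$, that is, $tx\in D_\sigma$. For $x\in D_\sigma$ this applies to every $t\in[0,1]$, which is radiality. For any $x\in X$ it applies to $t=1/(1+\|\inv(x)\|_\infty)>0$, which solves the projective preference ordering problem.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:main}}]
Clearly $\kappa(w)\in K$, and $\varphi(w)$ is non-negative and homogeneous. It is increasing because $\lambda(w)(a_{i,*})\succeq0$ and the $L^p$-norm is increasing on non-negative vectors. It is then bounded by its value at $(1,\dots,1)$. So $(\kappa,\varphi)$ is a weighted scoring base.

For $v\in W$ and $x\in X$ put
\[
R(v,x)_i=\frac{x_i\,(1+\varphi(v)(x)_i)}{\mu(v)_i},
\]
so that $\inv(x)=R(x,x)$. The vector $R(v,x)$ has the same support as $x$, and it depends on $v$ only through $\supp(v)$. By Theorem \ref{th:base}, $\sigma(w)=x$ holds exactly when $x$ is fixed by $T_{(\kappa(w),\varphi(w))}$, and this condition rearranges to $w=R(w,x)$. Each of the two equations
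\[
w=R(w,x)\qquad\text{and}\qquad w=R(x,x)
\]
forces $\supp(w)=\supp(x)$, and hence $R(w,x)=R(x,x)$. They are therefore equivalent, which proves \eqref{eq:graph}.

For $0<t\le1$ we have $\supp(tx)=\supp(x)$ and $\varphi(x)(tx)\preceq\varphi(x)(x)$, so
\[
0\preceq\inv(tx)=R(x,tx)\preceq t\,R(x,x)=t\inv(x).
\]
For $t=0$ both $\inv(tx)$ and $t\inv(x)$ vanish. Finally, if $\lambda$ and $\mu$ are constant, then $\inv$ is continuous by its formula. All the assertions now follow from Theorem \ref{th:criterion}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:general}}]
By Theorem \ref{th:base}, $\sigma(w)=x$ if and only if $\kappa(w)_i=x_i(1+\varphi(w)(x)_i)$ for all $i$. This system and the equation $\kappa(w)=G(x)$ each force $\supp(x)=\supp(\kappa(w))=\supp(w)$, and hence $\varphi(w)=\varphi(x)$. Therefore
\[
\sigma(w)=x\iff\kappa(w)=G(x),\qquad\text{and so}\qquad D_\sigma=G^{-1}(\kappa(W)).
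\]
For $0<t\le1$ we have $G(tx)_i=tx_i(1+t\,\varphi(x)(x)_i)$. Thus $0\preceq G(tx)\preceq t\,G(x)$, and $G(tx)$ has the same support as $G(x)$.

(i) The equivalence above is \eqref{eq:graph} for $\inv=\tilde\kappa^{-1}\circ G$. Under the additional hypotheses this function is continuous. Apply parts (i) and (ii) of Theorem \ref{th:criterion}.

(ii) Choose $0<\varepsilon\le1$ with $[0,\varepsilon]^n\subseteq\kappa(W)$. For $y\in X$ and $t=\varepsilon/(1+\|G(y)\|_\infty)$ we have $G(ty)\in[0,\varepsilon]^n$, so $ty\in D_\sigma$.

(iii) Let $x\in D_\sigma$. For $0<t\le1$ the hypothesis applies to $c=G(x)$ and $c'=G(tx)$, and gives $tx\in D_\sigma$. Also $0\in D_\sigma$, because $G(0)=0=\kappa(0)$.
\end{proof}

\end{document}
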